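# The Efficiency Threshold for Transfer Learning with Arbitrarily Many Covariates near a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parameter of fixed dimension, defined by smooth estimating equations, under covariate shift with a bounded density ratio. The $d$ covariates lie within distance $\rho$ of an unknown smooth manifold of fixed dimension $d_0$. The two nuisance functions have Hölder smoothness $\beta_1$ and $\beta_2$, with derivatives measured in operator norm. For a sample of size $N$ we give an explicit quantity $\Delta_N$ that governs the problem for every $d\ge\log N$. If the Hölder norms are bounded and $\Delta_N$ is smaller than $N^{-1/2}$ by a sufficiently large power of $\log N$, an empirical likelihood estimator is semiparametric efficient and Wilks' theorem holds, without sample splitting. Conversely, no estimator of a target mean has worst-case error below $\Delta_N$, up to logarithmic factors. For $d\ge N$, $\rho=N^{-\gamma}$ and bounded norms, the boundary between the two cases is $\sum_{k=1}^2\min(\beta_k/d_0,\gamma\beta_k,2\gamma)=1/2$. The estimator does not use the manifold, $d_0$, $\rho$ or the smoothness indices. We do not give an efficient algorithm for computing it.

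## 1 Introduction

Transfer learning under covariate shift uses a labelled source sample to draw conclusions about a target population in which only covariates are observed. The two populations share the conditional law of the response. Inference then involves two nuisance functions: the ratio of the covariate densities, and the conditional mean of the estimating function.

With many covariates, these functions can be learned only if the data have some structure. A common assumption is that the covariates lie close to a manifold of low dimension. This paper asks how many covariates, and how much deviation from the manifold, are compatible with efficient inference.

Our starting point is the work of Yan and Chen (2024) on general estimating equations (GEE). Their Theorems 5.1 and 5.2 give efficiency and Wilks' theorem for empirical likelihood (EL) when the two nuisance errors vanish and their product is $o_p(N^{-1/2})$. For $d=O(N^\kappa)$ covariates near a manifold of dimension $d_0$, their Theorem 5.4 requires

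$$
\frac{\beta_1}{2\beta_1+\tilde d}+\frac{\beta_2}{2\beta_2+\tilde d+1}>\frac{2+\kappa}{4},
\tag{1.1}
$$

where $\tilde d\ge d_0$ is a projection dimension of order $d_0\log d$. This inequality forces $\kappa<2$, and for fixed smoothness it fails when $\tilde d$ is large. It also takes no account of the distance $\rho$ to the manifold. We replace it by a condition on all these quantities, and prove a matching lower bound.

### 1.1 Related works

**Many covariates.** Jiao et al. (2023) give rates for neural network regression on approximate manifolds, and these underlie (1.1). Chen, Liu, Ma and Zhang (2024) treat estimating equations with a slowly growing number of confounders. Double machine learning (Chernozhukov et al., 2018) allows any learner that meets the product condition. With the optimal rates $N^{-\beta_k/(2\beta_k+d_0)}$ on an exact manifold, that condition reads $\sqrt{\beta_1\beta_2}>d_0/2$.

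**Missing data and causal inference.** In fixed dimension, the boundary for root-$N$ estimation of a mean missing at random is $\beta_1+\beta_2=d/2$ (Robins et al., 2009). Higher-order influence functions give efficiency above it (Robins et al., 2017; Liu et al., 2017), and Zhang, Liu and Zhang (2026) develop them for implicitly defined parameters. Aronow and Lopatto (2026) study the effect of a rough design density on the related problem of variance estimation. We know of no earlier sharp threshold for a diverging dimension near a manifold.

**Empirical likelihood.** The theory for GEE is due to Qin and Lawless (1994). Our treatment of the profile likelihood follows Newey and Smith (2004). The efficiency bound for the present model was found by Chen, Hong and Tarozzi (2008).

### 1.2 Our contributions

Throughout, the density ratio is bounded, the GEE are smooth and of fixed dimension, and the manifold is smooth and of fixed dimension. The covariate law near the manifold is arbitrary.

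First, we prove efficiency and Wilks' theorem under a condition on an explicit quantity $\Delta_N$, with no upper limit on $d$ (Theorem 5.1). On an exact manifold, with Hölder norms bounded in the operator sense, $\beta_1+\beta_2>d_0/2$ suffices for every $d$.

Second, for $d\ge\log N$ we show that the minimax rate for a target mean is $N^{-1/2}+\Delta_N$, up to logarithmic factors (Theorem 5.2). The larger coordinatewise Hölder class of Yan and Chen is covered by letting the norms grow with $d$. For that class we prove sharpness when $\rho=0$.

Third, we obtain the phase diagram in $(d,\rho)$ for bounded norms (Corollary 5.1). If $\beta_1,\beta_2\le2$, the threshold is the same for all $d\ge\log N$. Smoothness beyond two helps against noise off the manifold, but this help is lost in stages as $d$ grows, and none remains when $d\ge N$.

### 1.3 Organization

Section 2 sets up the problem. Section 3 constructs the moment functions from a family of approximating spaces, and Section 4 chooses these spaces. Section 5 contains the main results. Sections 6 and 7 give comparisons and discussion. All proofs are in the supplementary material at the end.

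## 2 Notation and problem setup

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|_F$ for the Frobenius norm. The operator norm $\|T\|$ of a multilinear map is the supremum of $|T[v_1,\dots,v_j]|$ over unit vectors. Let $\ell=\lceil\log N\rceil$, and let $\lfloor\beta\rfloor$ denote, for a smoothness index $\beta$, the largest integer strictly below it.

We observe i.i.d. triples $(\delta_i,X_i,(1-\delta_i)Y_i)$, $i\le N$, where $\tau=\Pr(\delta=1)\in(0,1)$ is fixed. The pair $Z=(X,Y)$ has the source law $P$ if $\delta=0$ and the target law $Q$ if $\delta=1$. Put $S=\{i:\delta_i=0\}$ and $\hat\tau=N^{-1}\sum_i\delta_i$. For $I\subset\{1,\dots,N\}$, write $f_I=(f(X_i))_{i\in I}$.

The parameter $\theta_0\in\Theta\subset\mathbb R^p$ solves $G(\theta):=E_Qg(Z,\theta)=0$, where $g$ has $q\ge p$ components. Define

$$
r_0=\frac{dQ_X}{dP_X},\qquad \omega=\frac{\tau}{1-\tau}r_0,\qquad m_0(x)=E\{g(Z,\theta_0)\mid X=x\},
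$$

$$
\psi=\frac{1-\delta}{1-\tau}r_0(X)\{g(Z,\theta_0)-m_0(X)\}+\frac\delta\tau m_0(X).
$$

Thus $\omega(x)$ is the odds of $\delta=1$ given $X=x$. With $\Omega=E\psi\psi^\top$ and $\Gamma=\partial G(\theta_0)/\partial\theta^\top$, the efficiency bound is $\Sigma=(\Gamma^\top\Omega^{-1}\Gamma)^{-1}$. Fix a constant $C_0\ge2$.

**Condition 1.** $P_{Y|X}=Q_{Y|X}$, $Q_X\ll P_X$, and $r_0(X)\le C_0$ almost surely.

**Condition 2.** (i) $\Theta$ is a fixed compact set containing the ball $\mathcal N$ of radius $1/C_0$ about $\theta_0$. (ii) $|G(\theta)|\ge|\theta-\theta_0|/C_0$ on $\Theta$, and the eigenvalues of $\Omega$ are at least $1/C_0$. (iii) The function $g(z,\cdot)$ on $\Theta$, and its derivative on $\mathcal N$, are bounded by $M(z)$ and have modulus of continuity $M(z)\varpi(\cdot)$. Here $\varpi$ is fixed, $\varpi(0+)=0$, and $E(M^\alpha\mid X)\le C_0$ for a fixed $\alpha>2$.

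Since $d$ may grow, $P$, $Q$ and $g$ may change with $N$, and Condition 2 is a uniform form of the usual GEE assumptions. The constants $c$ and $C$ may change from line to line. They never depend on $N$, $d$, $\rho$, or the Hölder radii $L_1,L_2$ introduced below. We always take $N$ sufficiently large.

## 3 Imputation weights and moment functions

Suppose that each nonempty index set $I$ is assigned a subspace $V(I)\subset\mathbb R^I$, computed from $(X_i)_{i\in I}$, with

$$
\dim V(I)\le\epsilon|I|,\qquad \epsilon\le1/2.
\tag{3.1}
$$

If $V(I)$ approximates both nuisance functions, the projection onto $V(I)^\perp$ nearly annihilates both. We turn this projection into a matrix $A^I$ with unit diagonal, so that $\mathrm{Id}-A^I$ predicts each response from the others.

Start with $A=0$ and $I_1=I$. At step $t$, let $P_t$ be the orthogonal projection of $\mathbb R^{I_t}$ onto $V(I_t)^\perp$, extended by zeros. Add $c_tP_t$ to $A$, where $c_t$ is the largest number that keeps every diagonal entry at most one. Then set $I_{t+1}=\{i\in I:A_{ii}<1\}$. Since $P_t$ has positive trace, every step removes an index. When none remains, call the result

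$$
A^I=\sum_tc_tP_t,\qquad A^I_{ii}=1\quad(i\in I).
$$

Next we average the predictions over all subsets of the source sample. For $i\le N$ and $j\in S\setminus\{i\}$, let

$$
H_{ij}=-2^{-|S|}\sum_{I:\,j\in I\subset S}A^{I\cup\{i\}}_{ij},
$$

and set all other entries of $H$ to zero. Put $\hat m_i(\theta)=\sum_{j\in S}H_{ij}g(Z_j,\theta)$ and $\hat\omega_j=\sum_i\delta_iH_{ij}$. Our estimate of $G$ is

$$
\hat G(\theta)=\frac1{N\hat\tau}\sum_{i=1}^N\delta_i\hat m_i(\theta)=\frac1{N\hat\tau}\sum_{j\in S}\hat\omega_j\,g(Z_j,\theta).
\tag{3.2}
$$

It is both an imputation estimator and a weighting estimator, and its weights do not depend on $\theta$.

**Theorem 3.1.** *Assume Condition 1 and (3.1). Let $v(Z)$ be scalar with $E(v^2\mid X)\le C$, and put $m(X)=E(v\mid X)$ and $\hat m_i=\sum_{j\in S}H_{ij}v(Z_j)$. Suppose that, for nonrandom nonincreasing functions $w_1,w_2$, almost surely for all $I$,*

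$$
\operatorname{dist}(r_{0,I},V(I))\le|I|^{1/2}w_1(|I|),\qquad \operatorname{dist}(m_I,V(I))\le|I|^{1/2}w_2(|I|).
$$

*Let $W_{12}=N^{-1}\sum_{n\le N}w_1(n)w_2(n)$ and $W_k=N^{-1/2}\sum_{n\le N}n^{-1/2}w_k(n)$.*

*(i) The remainder in*

$$
\frac1N\sum_i\delta_i\hat m_i=\frac1N\sum_i\big[\delta_im(X_i)+(1-\delta_i)\omega(X_i)\{v(Z_i)-m(X_i)\}\big]+\mathrm{Rem}
$$

*satisfies $E\,\mathrm{Rem}^2\le C\{W_{12}^2+(\epsilon+W_1^2+W_2^2)/N\}$.*

*(ii) We have $E\|H\|_F^2\le CN\epsilon$, and*

$$
E\sum_{i\le N}\{\hat m_i-m(X_i)\}^2\le CN(\epsilon+W_2^2),\qquad E\sum_{j\in S}\{\hat\omega_j-\omega(X_j)\}^2\le CN(\epsilon+W_1^2).
$$

The product $W_{12}$ involves only approximation errors. The spaces may have dimension nearly $N$, so these errors can be far smaller than the errors of any nuisance estimator.

## 4 Approximation of nuisance functions

Let $X$ take values in a convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior.

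**Definition 1.** For $\beta>0$, $\|f\|_\beta$ is the least $L$ such that, for all $x,x'\in\mathcal X$,

$$
\|D^jf(x)\|\le L\quad(0\le j\le\lfloor\beta\rfloor),\qquad \|D^{\lfloor\beta\rfloor}f(x)-D^{\lfloor\beta\rfloor}f(x')\|\le L|x-x'|^{\beta-\lfloor\beta\rfloor}.
$$

The *coordinatewise ball* of radius $B$, used by Yan and Chen, imposes these bounds with constant $B$ on each partial derivative. It contains $\{\|f\|_\beta\le B\}$. Bounding operator norms by Frobenius norms shows that it is contained in $\{\|f\|_\beta\le Bd^{\lfloor\beta\rfloor/2}\}$.

Fix $\beta_1,\beta_2>0$ and an integer $d_0\ge1$.

**Condition 3 (Approximate manifold support).** Almost surely, $X$ is within distance $\rho\in[0,1]$ of a set $\mathcal M$. This set is the union of the images of at most $C_0$ maps $\varphi:[0,1]^{d_0}\to\mathcal X$, whose derivatives of orders $1,\dots,\lceil\max(\beta_1,\beta_2)\rceil$ have operator norm at most $C_0$.

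**Condition 4.** The nuisance functions have versions with $\|r_0\|_{\beta_1}\le L_1$ and $\|m_{0j}\|_{\beta_2}\le L_2$ for $j\le q$, where $L_1,L_2\ge2$.

The set $\mathcal M$ and the numbers $\rho,L_1,L_2$ may depend on $N$.

We now choose the spaces. For each $\beta\in\{1/\ell,2/\ell,\dots,\ell\}$, let $V_\beta(I)$ minimize

$$
\sup_{\|f\|_\beta\le1}\operatorname{dist}(f_I,V)
$$

over subspaces $V\subset\mathbb R^I$ of dimension at most $|I|/\ell^3$. The criterion is continuous in the points and in $V$, so a measurable minimizer exists. From now on,

$$
V(I)=\sum_\beta V_\beta(I).
\tag{4.1}
$$

Then (3.1) holds with $\epsilon=1/\ell$.

To describe the approximation error, put $s_j=(\beta-j)/d_0$ and $\bar s_j=\min(s_j,1/2)$ for integers $j<\beta$. For $n>0$ and $j\ge1$, define

$$
h_j(n)=\min\Big(1,\frac{d^{j-1}}n\Big)^{\bar s_j}\min\Big(1,\frac{d^j}n\Big)^{s_j-\bar s_j},\qquad
a_\beta(n)=n^{-\beta/d_0}+\rho^\beta+\sum_{1\le j<\beta}\rho^jh_j(n).
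\tag{4.2}
$$

**Theorem 4.1.** *Under Condition 3, almost surely, for $\beta\in\{\beta_1,\beta_2\}$, all nonempty $I$ and all $f$,*

$$
\operatorname{dist}(f_I,V(I))\le\ell^C\,|I|^{1/2}\,\|f\|_\beta\,a_\beta(|I|).
$$

The first term of $a_\beta$ is the usual error on the manifold. The second is the Taylor remainder in the displacement from the manifold. The term $\rho^jh_j$ comes from the part of $f$ that has degree $j$ in this displacement. Its coefficient has about $d^j$ entries, and its squared Frobenius norm can be $d^{j-1}$ times its squared operator norm. These two numbers are the break points of $h_j$.

## 5 Empirical likelihood inference

Let $\check r_j$ be $(1-\hat\tau)\hat\omega_j/\hat\tau$ truncated to $[0,C_0]$. Let $\check m_i(\theta)$ be $\hat m_i(\theta)$ with each component truncated to $[-C_0,C_0]$. We take the orthogonal moment function of Yan and Chen,

$$
\Psi_i^\circ(\theta)=\frac{1-\delta_i}{1-\hat\tau}\check r_i\{g(Z_i,\theta)-\check m_i(\theta)\}+\frac{\delta_i}{\hat\tau}\check m_i(\theta),
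$$

and recentre it at (3.2):

$$
\Psi_i(\theta)=\Psi_i^\circ(\theta)-\frac1N\sum_{j=1}^N\Psi_j^\circ(\theta)+\hat G(\theta).
$$

The log EL ratio is

$$
\Lambda_N(\theta)=-\sup\Big\{\sum_i\log(Np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\Psi_i(\theta)=0\Big\}.
$$

Let $\hat\theta$ minimize $\Lambda_N$ over $\Theta$, and put $R_N(\theta)=2\Lambda_N(\theta)-2\Lambda_N(\hat\theta)$. Besides the data and the GEE, the procedure uses only $\mathcal X$ and the bound $C_0$.

### 5.1 Asymptotic results for the EL inference

Define

$$
b_k(n)=\min\{1,L_ka_{\beta_k}(n)\},\qquad \Delta_N=\max_{1\le n\le N}\frac nN\,b_1(n)\,b_2(n).
\tag{5.1}
$$

The maximum over $n$ accounts for difficult regions that hold only $n$ of the observations.

**Theorem 5.1.** *Assume Conditions 1–4, with $d=d_N$ arbitrary. There is a constant $C_1$ such that, if*

$$
(\log N)^{C_1}\big\{\sqrt N\,\Delta_N+b_1(N)+b_2(N)\big\}\to0,
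\tag{5.2}
$$

*then $\hat\theta-\theta_0=-\Sigma\Gamma^\top\Omega^{-1}N^{-1}\sum_i\psi_i+o_p(N^{-1/2})$, and*

$$
\sqrt N\,\Sigma^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathrm{Id}_p),\qquad R_N(\theta_0)\xrightarrow{d}\chi^2_p.
$$

*If $L_1,L_2$ are bounded, the terms $b_k(N)$ may be omitted from (5.2).*

**Remark 1.** For $\rho=0$ and bounded radii, $\Delta_N$ has order $N^{-\min\{1,(\beta_1+\beta_2)/d_0\}}$. Hence $\beta_1+\beta_2>d_0/2$ suffices, whatever $d$ is. When $\beta_1=\beta_2=\beta$, this asks for $\beta>d_0/4$. Condition (1.1) needs $\beta>d_0/2$ even with $\kappa=0$ and $\tilde d=d_0$.

**Remark 2.** The limit of $R_N(\theta_0)$ has $p$ degrees of freedom, as in Qin and Lawless (1994). Yan and Chen state it with the number of equations. The two agree when $q=p$.

### 5.2 The limits of circumventing the curse of dimensionality

The condition on $\Delta_N$ cannot be substantially weakened, even for a mean. Take $g=Y-\theta$, $\Theta=[-1,1]$, $\varpi(t)=t$, $\mathcal X=[-1,1]^d$, and $C_0$ sufficiently large. Let $\mathcal P_N$ be the set of pairs $(P,Q)$ that satisfy Conditions 1–4.

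**Theorem 5.2.** *(i) Uniformly over $\mathcal P_N$, the estimator $\hat G(0)$ of $\theta_0$ has error $O_p(N^{-1/2}+\ell^C\Delta_N)$.*

*(ii) If $d\ge\log N$, then every estimator $\tilde\theta$ satisfies*

$$
\sup_{\mathcal P_N}\Pr\big\{|\tilde\theta-\theta_0|\ge c\,(N^{-1/2}+\ell^{-C}\Delta_N)\big\}\ge1/3.
$$

*This holds even if $\mathcal M$ is a known flat cube.*

*(iii) Let $\rho=0$ and $L_k=Bd^{\lfloor\beta_k\rfloor/2}$ for a fixed $B\ge2$. Then (ii) remains true when $r_0$ and $m_0$ are restricted to the coordinatewise balls of radius $B$.*

If $\rho>0$ is fixed, $\Delta_N$ does not tend to zero. No estimator then converges at a polynomial rate uniformly over $\mathcal P_N$ once $d\ge\log N$. So a uniform efficiency theorem must restrict $\rho$.

For the phase diagram, let $\rho=N^{-\gamma}$ with $0<\gamma\le\infty$, where $\gamma=\infty$ means $\rho=0$. Suppose that $\min(1,\log d/\log N)\to\kappa$. Put

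$$
\phi_\beta(x)=\min\Big\{\frac{x\beta}{d_0},\ \gamma\beta,\ \min_{1\le j<\beta}\big[\gamma j+\bar s_j\{x-(j-1)\kappa\}_++(s_j-\bar s_j)(x-j\kappa)_+\big]\Big\},
$$

$$
\nu=\min_{0\le x\le1}\{1-x+\phi_{\beta_1}(x)+\phi_{\beta_2}(x)\}.
$$

**Corollary 5.1.** *In this regime, assume Conditions 1–4 with $L_1,L_2$ fixed and $d\ge\log N$. If $\nu>1/2$, the conclusions of Theorem 5.1 hold. If $\nu<1/2$, no estimator is root-$N$ consistent uniformly over $\mathcal P_N$. In these two criteria, $\nu$ may be replaced by the following numbers.*

*(a) If $\kappa=1$, in particular for any $d\ge N$:*
$$\sum_{k=1}^2\min(\beta_k/d_0,\ \gamma\beta_k,\ 2\gamma).$$

*(b) If $\kappa=0$, or $\max(\beta_1,\beta_2)\le2$, or $\rho=0$:*
$$(\beta_1+\beta_2)\min(1/d_0,\gamma).$$

*(c) If $\beta_1=\beta_2=\beta$:*
$$2\min\Big\{\beta/d_0,\ \gamma\beta,\ \min_{1\le j<\beta}\big[\gamma j+\bar s_j\{1-(j-1)\kappa\}_+\big]\Big\}.$$

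For example, take $d_0=2$ and $\beta_1=\beta_2=4$. Efficient inference is possible for $\gamma>\gamma^*$, and root-$N$ estimation is impossible for $\gamma<\gamma^*$, with $\gamma^*$ as follows.

| $\kappa$ | $[0,7/16]$ | $[7/16,1/2]$ | $[1/2,5/6]$ | $[5/6,1]$ |
|---|---|---|---|---|
| $\gamma^*$ | $1/16$ | $(4\kappa-1)/12$ | $1/12$ | $(2\kappa-1)/8$ |

The first rise is caused by the cubic term in the displacement and the second by the quadratic term. For all $d\ge N$, the critical exponent stays at $1/8$.

## 6 Related methods

### 6.1 Doubly robust and higher-order estimators

First-order doubly robust methods bound the bias by a product of estimation errors. Replacing these by approximation errors is the idea behind higher-order influence functions and the estimators of Newey and Robins (2018). Theorem 3.1 achieves this with spaces that depend on the observed points, and with no condition on leverage or on a Gram matrix. This is what allows an unknown manifold in an arbitrary ambient dimension.

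Our smoothness assumption concerns $m_0$, whereas Yan and Chen assume a conditional density that is smooth in $(y,x)$. Their assumption gives smoothness of $m_0$ when, for example, $Y$ is bounded and $g$ is a bounded function of $(y,\theta)$ alone. It need not do so when $g$ is rough in $x$.

### 6.2 Sources of the techniques

Smoothers with zero diagonal are familiar from jackknife instrumental variables (Angrist, Imbens and Krueger, 1999) and leave-out variance estimation (Kline, Saggio and Sølvsten, 2020). Chen, Syrgkanis and Austern (2022) use the stability of bagged estimators to avoid sample splitting. Soloff, Barber and Willett (2024) show that bagging stabilizes any bounded algorithm, and Lemma A.2 is in that spirit.

The lower bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Bubeck, Li and Nagaraj (2021) study smooth interpolation of high-dimensional data by tensors. Nguyen, Drineas and Tran (2015) bound the norms of sparse random tensors. We prove the versions that we need.

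## 7 Discussion

For operator-norm Hölder classes and $d\ge\log N$, the quantity $\Delta_N$ locates the boundary of efficient inference near a manifold, up to logarithmic factors. We have not determined these factors, and so the case $\nu=1/2$ is left open. So is the exact boundary for coordinatewise balls when $\rho>0$.

The spaces (4.1) and the average over subsets make our estimator expensive. Theorem 3.1 applies to any rule for choosing the spaces, and it would be useful to find a fast rule that satisfies Theorem 4.1.

# Supplementary Material

## A Proof of Theorem 3.1

**Lemma A.1.** *For every nonempty $I$,*

$$
|r_{0,I}^\top A^Im_I|\le2NW_{12},\qquad |A^Ir_{0,I}|\le2\sqrt NW_1,\qquad |A^Im_I|\le2\sqrt NW_2,\qquad \|A^I-\mathrm{Id}\|_F\le4\sqrt{\epsilon N}.
$$

*Proof.* The sets $I_t$ of size at most $n$ are nested, and $A^I$ has unit diagonal. So the traces of the corresponding matrices $c_tP_t$ sum to at most $n$. Since $\operatorname{tr}P_t\ge|I_t|/2$, we get $\sum_{t:|I_t|\le n}c_t|I_t|\le2n$. Summation by parts gives, for every nonincreasing $F\ge0$,

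$$
\sum_tc_t|I_t|F(|I_t|)\le2\sum_{n\le N}F(n).
\tag{A.1}
$$

As $P_t$ is a projection, $|r_{0,I}^\top P_tm_I|\le|I_t|w_1(|I_t|)w_2(|I_t|)$. The first claim is thus (A.1) with $F=w_1w_2$. The next two follow with $F(n)=n^{-1/2}w_k(n)$.

The off-diagonal part of $P_t$ is minus that of a projection of rank at most $\epsilon|I_t|$. Its Frobenius norm is therefore at most $(\epsilon|I_t|)^{1/2}$. Taking $F(n)=n^{-1/2}$ proves the last claim. ∎

**Lemma A.2.** *Let $O=(O_1,\dots,O_N)$ have independent coordinates. Let $O_i'$ equal either $O_i$ or a fixed value $o$, according to independent fair coins. Let $\zeta_i$ be a centred function of $O_i$, and let $e_i$ be a function of $(O_j')_{j\ne i}$, all square integrable. Then*

$$
E\Big\{\sum_i\zeta_iE(e_i\mid O)\Big\}^2\le\sum_iE\zeta_i^2\,Ee_i^2.
$$

*Proof.* The operator $K_jf=E\{f(O_j')\mid O_j\}=\{f(O_j)+f(o)\}/2$ preserves constants and means. Conditioning on the coin gives $\operatorname{Var}f(O_j')\ge\frac12\operatorname{Var}f(O_j)=2\operatorname{Var}(K_jf)$. Hence $K_j$ has norm at most $2^{-1/2}$ on centred functions.

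Let $e_i=\sum_{T\not\ni i}e_{i,T}$ be the Hoeffding decomposition, and put $u_{i,T}=E(e_{i,T}\mid O)=(\bigotimes_{j\in T}K_j)e_{i,T}$. This is a function of $(O_j)_{j\in T}$, centred in each argument, and $Eu_{i,T}^2\le2^{-|T|}Ee_{i,T}^2$.

Products $\zeta_iu_{i,T}$ with different sets $U=T\cup\{i\}$ are orthogonal. By the Cauchy–Schwarz inequality,

$$
E\Big\{\sum_U\sum_{i\in U}\zeta_iu_{i,U\setminus\{i\}}\Big\}^2\le\sum_iE\zeta_i^2\sum_{T\not\ni i}(|T|+1)2^{-|T|}Ee_{i,T}^2.
$$

Finally, $(t+1)2^{-t}\le1$ for all integers $t\ge0$. ∎

*Proof of Theorem 3.1.* Condition on all covariates. Write $v_i,m_i,\omega_i$ for the values at observation $i$, and let $\zeta_i=\delta_i-(1-\delta_i)\omega_i$. The $\zeta_i$ are centred and bounded, and

$$
N\,\mathrm{Rem}=\sum_i\zeta_i(\hat m_i-m_i)-\sum_{i\in S}\omega_i(v_i-\hat m_i).
\tag{A.2}
$$

Let $I$ retain each element of $S$ independently with probability $1/2$, and define

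$$
e_i=-\sum_{j\in I\setminus\{i\}}A_{ij}^{I\cup\{i\}}v_j-m_i.
$$

Put $O_j=(1-\delta_j)(1,v_j)$ and $O_j'=1\{j\in I\}(1,v_j)$. Then $e_i$ is a function of $(O'_j)_{j\ne i}$, and $E(e_i\mid O)=\hat m_i-m_i$.

The event $i\in I$ is independent of $e_i$ and has probability $1/\{2(1+\omega_i)\}\ge c$. Also,

$$
(e_i)_{i\in I}=(\mathrm{Id}-A^I)(v-m)_I-A^Im_I.
$$

Given $I$, the errors $v_j-m_j$, $j\in I$, are independent and centred, with bounded variances. Lemma A.1 therefore gives

$$
\sum_iEe_i^2\le C\,E\sum_{i\in I}e_i^2\le CN(\epsilon+W_2^2).
\tag{A.3}
$$

By Lemma A.2, the same bound holds for the second moment of the first sum in (A.2).

Let $E_I$ denote the average over $I$ given the data. For $i\in S$, the unit diagonal gives

$$
v_i-\hat m_i=E_I\big(A^{I\cup\{i\}}v_{I\cup\{i\}}\big)_i=2E_I\big[1\{i\in I\}(A^Iv_I)_i\big].
$$

The second sum in (A.2) is thus

$$
2E_I\,\omega_I^\top A^Im_I+2E_I\,(A^I\omega_I)^\top(v-m)_I.
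$$

By Lemma A.1, the first term is at most $CNW_{12}$ in absolute value. By Jensen's inequality and the same lemma, the second has second moment at most $CNW_1^2$. This proves (i).

The bound for $\hat m_i$ in (ii) follows from (A.3) and Jensen's inequality. For the other two bounds, note that $H$ does not depend on the responses. Apply what has been proved with the $v_j$ replaced by independent random signs, so that $m=0$ and $w_2=0$. In that case $E\sum_i\hat m_i^2=E\|H\|_F^2$ and $N^2E\,\mathrm{Rem}^2=E\sum_{j\in S}(\hat\omega_j-\omega_j)^2$. ∎

## B Proof of Theorem 4.1

By (4.2), $a_\beta$ is nonincreasing and

$$
a_\beta(n/t)\le t^{\beta/d_0}a_\beta(n)\qquad(t\ge1).
\tag{B.1}
$$

Checking the ranges $n\le d^{j-1}$, $d^{j-1}\le n\le d^j$ and $n\ge d^j$ separately shows that

$$
h_j(n)=\max_{J\ge\max(1,n/d^j)}J^{-s_j}\min\{1,(Jd^{j-1}/n)^{1/2}\}.
\tag{B.2}
$$

For $n\ge1$, the maximum is attained at some real $J\le n$, and $h_j(n)\ge n^{-s_j}$.

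**Lemma B.1.** *Let $x_1,\dots,x_n$, $n\le N$, lie within distance $\rho$ of $\mathcal M$. Let $0<K\le n$ and $0<\beta\le\max(\beta_1,\beta_2)$. Some subspace of $\mathbb R^n$ of dimension at most $K$ is within distance $\ell^C\sqrt n\,a_\beta(K)$ of $(f(x_i))_{i\le n}$ for all $f$ with $\|f\|_\beta\le1$. The constant is uniform in $\beta$.*

*Proof.* If $K\le C\ell$, the zero subspace suffices, since then $a_\beta(K)\ge\ell^{-C}$. Otherwise we treat each of the at most $C_0$ maps $\varphi$ separately and add the resulting spaces. So write $x_i=\varphi(u_i)+\xi_i$ with $|\xi_i|\le\rho$. Taylor's formula gives

$$
f(x_i)=\sum_{0\le j<\beta}F_j(u_i)[\xi_i,\dots,\xi_i]+O(\rho^\beta),\qquad F_j=(D^jf)\circ\varphi/j!.
$$

By the chain rule, $F_j$ is $(\beta-j)$-Hölder with constant $C$, as a map into the $j$-linear forms with the operator norm.

Divide $[0,1]^{d_0}$ into $J=2^{td_0}$ dyadic cubes. Let $F_{j,t}$ be the piecewise Taylor polynomial of $F_j$ on these cubes, and set $F_{j,-1}=0$. Then $\|F_j-F_{j,t}\|\le CJ^{-s_j}$ everywhere. Stop at the first level with $J\ge N$. The remainder contributes at most $C\rho^jN^{-s_j}\le Ca_\beta(K)$ to each coordinate. It remains to approximate $O(\ell)$ vectors of the form

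$$
y=\big((F_{j,t}-F_{j,t-1})(u_i)[\xi_i,\dots,\xi_i]\big)_{i\le n}.
$$

We allot $K'$ dimensions to each, where $K'\ge1$ is an integer of order $K/\ell$.

On each cube, expand $F_{j,t}-F_{j,t-1}$ in monomials of the rescaled local coordinates. There are boundedly many coefficients, each a $j$-linear form of operator norm at most $CJ^{-s_j}$. Thus $y=\Phi z$, where $z$ lists the entries of all coefficients. The matrix $\Phi$ does not depend on $f$. It has at most $CJd^j$ columns, and its rows have norm at most $C\rho^j$. Moreover, $|y|\le C\sqrt n\rho^jJ^{-s_j}$.

Use the span of the first $K'$ left singular vectors of $\Phi$. The error is zero unless $CJd^j>K'$, which we now assume. For $j=0$, the bound on $|y|$ gives an error of at most $C\sqrt n(K')^{-\beta/d_0}$.

For $j\ge1$, every $j$-linear form satisfies $\|T\|_F^2\le d^{j-1}\|T\|^2$, as is seen by fixing $j-1$ arguments at basis vectors. Hence $|z|\le CJ^{-s_j}(Jd^{j-1})^{1/2}$. The $(K'+1)$th singular value of $\Phi$ is at most $\|\Phi\|_F/\sqrt{K'}\le C\rho^j(n/K')^{1/2}$. The error is therefore at most

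$$
C\sqrt n\,\rho^jJ^{-s_j}\min\{1,(Jd^{j-1}/K')^{1/2}\}\le C\sqrt n\,\rho^jh_j(K'/C),
$$

by (B.2). Sum over $j$ and $t$, and apply (B.1). ∎

*Proof of Theorem 4.1.* Let $\beta'$ be the largest multiple of $1/\ell$ not exceeding $\beta$. For large $N$ we have $\lfloor\beta'\rfloor=\lfloor\beta\rfloor$, and so $\|f\|_{\beta'}\le2\|f\|_\beta$.

Also $a_{\beta'}(n)\le Ca_\beta(n)$ for $1\le n\le N$. Indeed, $N^{1/\ell}\le e$. Together with (B.2), this handles every term except $\rho^{\beta'}$ when $\rho<1/N$, and in that case $\rho^{\beta'}\le n^{-\beta'/d_0}$.

Now apply Lemma B.1 with $\beta'$ and $K=|I|/\ell^3$. The optimality of $V_{\beta'}(I)$ and (B.1) finish the proof. ∎

## C Proof of Theorem 5.1

If the radii are bounded, then $\Delta_N\ge\rho^{\beta_1+\beta_2}$. So $\sqrt N\Delta_N\to0$ forces $\rho$, and hence each $b_k(N)$, to decay polynomially. This proves the last assertion. We now assume (5.2).

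**Step 1: the sample moment.** Apply Theorem 3.1 to each component of $g(Z,\theta_0)$. By Theorem 4.1 and the boundedness of the nuisance functions, we may take $w_k(n)=\min\{C_0,\ell^CL_ka_{\beta_k}(n)\}$. Then

$$
W_{12}\le\ell^C\Delta_N\sum_{n\le N}\frac1n,\qquad W_k\le2C_0\ell^{-1/2}+\ell^Cb_k(N).
\tag{C.1}
$$

For the second bound, split the sum at $N/\ell$ and use (B.1). If $C_1$ is large enough, $\sqrt NW_{12}$, $W_1$ and $W_2$ tend to zero. Therefore

$$
\sqrt N\hat G(\theta_0)=U_N+o_p(1),\qquad U_N=N^{-1/2}\sum_i\psi_i.
$$

Lyapunov's theorem gives $\Omega^{-1/2}U_N\xrightarrow{d}N(0,\mathrm{Id}_q)$.

By Theorem 3.1(ii) and the Cauchy–Schwarz inequality, replacing $\hat\omega_j$ by $\omega(X_j)$ in (3.2) changes $\hat G$ and its derivative by $o_p(1)$, uniformly. Chebyshev's inequality on a finite net, with Condition 2(iii), then gives

$$
\sup_\Theta|\hat G-G|=o_p(1),\qquad \sup_{\mathcal N}\|\partial\hat G-\partial G\|=o_p(1).
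\tag{C.2}
$$

Write $\theta_h=\theta_0+h/\sqrt N$. It follows that $\sqrt N\hat G(\theta_h)=U_N+\Gamma h+o_p(1)$, uniformly for bounded $h$.

**Step 2: second moments.** Truncation gives $\sup_\theta|\Psi_i(\theta)|\le O_p(1)\{1+(1-\delta_i)M(Z_i)\}$, with the same $O_p(1)$ factor for all $i$. As $\alpha>2$,

$$
\sup_\theta\max_i|\Psi_i(\theta)|=o_p(\sqrt N),\qquad \sup_\theta\frac1N\sum_i|\Psi_i(\theta)|^2=O_p(1).
\tag{C.3}
$$

Uniformly for bounded $h$,

$$
\sum_i|\hat m_i(\theta_h)-\hat m_i(\theta_0)|^2\le\|H\|_F^2\,\frac{|h|^2}N\sum_{j\in S}M(Z_j)^2=o_p(N).
$$

Truncation does not increase the distance to the true values. So, by Theorem 3.1(ii), both $\check m_i(\theta_h)-m_0(X_i)$ and $\check r_j-r_0(X_j)$ tend to zero in empirical mean square. The latter differences are bounded, and Hölder's inequality gives $\sum_{j\in S}\{\check r_j-r_0(X_j)\}^2M(Z_j)^2=o_p(N)$.

Hence $\sum_i|\Psi_i^\circ(\theta_h)-\psi_i|^2=o_p(N)$, and the recentring term is $o_p(1)$. We conclude that

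$$
\frac1N\sum_i\Psi_i(\theta_h)\Psi_i(\theta_h)^\top=\Omega+o_p(1),
\tag{C.4}
$$

uniformly for bounded $h$.

**Step 3: the likelihood.** By convex duality, $\Lambda_N(\theta)$ is the supremum of $\sum_i\log\{1+t^\top\Psi_i(\theta)/\sqrt N\}$ over those $t\in\mathbb R^q$ for which the logarithms are defined. By (C.3) and (C.4), at $\theta_h$ this sum equals

$$
t^\top(U_N+\Gamma h)-\tfrac12t^\top\Omega t+o_p(1),
$$

uniformly for bounded $t$ and $h$. Concavity in $t$ gives

$$
2\Lambda_N(\theta_h)=(U_N+\Gamma h)^\top\Omega^{-1}(U_N+\Gamma h)+o_p(1),
\tag{C.5}
$$

uniformly for bounded $h$. In particular, $\Lambda_N(\hat\theta)\le\Lambda_N(\theta_0)=O_p(1)$.

Now take for $t$ a unit vector in the direction of $\hat G(\hat\theta)$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, with (C.3), gives $\Lambda_N(\hat\theta)\ge\sqrt N|\hat G(\hat\theta)|-O_p(1)$. So $\hat G(\hat\theta)=O_p(N^{-1/2})$. The first part of (C.2) and Condition 2(ii) show that $\hat\theta$ is consistent. The second part then gives

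$$
|\hat\theta-\theta_0|/C_0\le|G(\hat\theta)|\le|\hat G(\hat\theta)-\hat G(\theta_0)|+o_p(|\hat\theta-\theta_0|).
$$

Thus $\hat\theta-\theta_0=O_p(N^{-1/2})$.

By Condition 2(ii), the singular values of $\Gamma$ are at least $1/C_0$. The quadratic in (C.5) is therefore uniformly strictly convex, with minimizer $h^*=-\Sigma\Gamma^\top\Omega^{-1}U_N$. It follows that $\sqrt N(\hat\theta-\theta_0)=h^*+o_p(1)$ and $R_N(\theta_0)=h^{*\top}\Sigma^{-1}h^*+o_p(1)$. Both limits follow. ∎

## D Proof of Theorem 5.2

The next lemma shows that random values of size about $a_\beta(n)$ can be interpolated smoothly. The same points serve for both smoothness indices.

**Lemma D.1.** *Let $d\ge\log N$, $1\le n\le N$ and $\mathcal M=[0,1]^{d_0}\times\{0\}$. There are distinct points $x_0,\dots,x_{2n}\in[-1,1]^d$ within distance $\rho$ of $\mathcal M$, and linear maps $\mathcal E_1,\mathcal E_2$ from $\mathbb R^{2n+1}$ to smooth functions, such that $(\mathcal E_ky)(x_i)=y_i$ and the following holds. If the $y_i$ are independent uniform signs multiplied by fixed numbers in $[-1,1]$, then*

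$$
\Pr\{\|\mathcal E_ky\|_{\beta_k}>\ell^C/a_{\beta_k}(n)\}\le1/N.
$$

*Proof.* For $n\le N$, the value of $a_\beta(n)$ is the same for all $d\ge N$. We may therefore ignore coordinates beyond the $N$th and assume $d\le N$. Call the first $d_0$ coordinates $u$. Give each $k\in\{1,2\}$ its own group of $d'\ge d/3$ further coordinates.

Let $K\ge3$ be minimal with $2^{(K-1)d_0}\ge2n+1$. The $u$-components of the points will be distinct centres of dyadic cubes of side $2^{-K}\asymp n^{-1/d_0}$.

We use repeatedly the following fact. If $\eta\le1$ and $\|D^if\|\le A\eta^{-i}$ for $0\le i\le\lfloor\beta\rfloor+1$, then $\|f\|_\beta\le2A\eta^{-\beta}$. Smooth radial bumps of radius $\eta$ satisfy these bounds with $A$ independent of the dimension, and so do sums of such bumps with disjoint supports.

Fix $k$, write $\beta=\beta_k$, and call its group of coordinates $\xi$. We distinguish cases by the largest term in $a_\beta(n)$. In each case the points have $|\xi|\le\rho/2$.

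*Case 1: the term $n^{-\beta/d_0}$.* Set $\xi=0$ at all points. Interpolate with bumps in $u$ of radius $2^{-K}/3$. The norm is at most $Cn^{\beta/d_0}$.

*Case 2: the term $\rho^\beta$.* By comparing volumes, the unit ball of $\mathbb R^{d'}$ contains at least $e^{6d'}\ge N^2$ points that are $e^{-6}$-separated. Multiply $2n+1$ of them by $\rho/2$ and use these as the $\xi$-components. Interpolate with bumps in $\xi$ of radius $e^{-6}\rho/5$. The norm is at most $C\rho^{-\beta}$.

*Case 3: the term $\rho^jh_j(n)$.* Let $J\le n$ attain the maximum in (B.2), and let $D$ be the integer part of $d'/j$. Let $t$ be the largest power of two not exceeding

$$
\min\{2^K,\ D^{j/d_0},\ 8(n/J)^{1/d_0}\},
$$

and put $\eta=t2^{-K}$. Since $1\le n/J\le d^j$ and $D\asymp d\to\infty$, we have $t\ge8$, $t^{d_0}\asymp n/J$ and $\eta\asymp J^{-1/d_0}$. If $\eta<\rho$, then $\rho^jh_j(n)\le C\rho^\beta$ and we use Case 2. So assume $\eta\ge\rho$.

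Discard every centre that has a coordinate within $\eta/8$ of a multiple of $\eta$. This removes a quarter of the possible values of each coordinate. Even if it is done for both values of $k$, at least $2^{(K-1)d_0}$ centres remain. Choose the $2n+1$ $u$-components among them.

A dyadic cube $R$ of side $\eta$ contains at most $t^{d_0}$ of the points. Let $s=\lceil t^{d_0}/D^{j-1}\rceil\le D$. Label the points of $R$ by distinct tuples

$$
(i_1,\dots,i_j)\in\{1,\dots,D\}^j\quad\text{with}\quad(i_1+\dots+i_j)\bmod D\in\{0,\dots,s-1\}.
$$

There are $sD^{j-1}$ such tuples, and at most $s$ of them share any $j-1$ given entries. Give a point the component $\xi=\rho(e_{i_1},\dots,e_{i_j})/(2\sqrt j)$, padded with zeros, where the $e_i$ are the basis vectors of $\mathbb R^D$. Let $T_R$ be the tensor whose entry at the label of $x_i$ is $y_i$, and whose other entries vanish. Define

$$
(\mathcal E_ky)(x)=\Big(\frac{2\sqrt j}\rho\Big)^j\chi\Big(\frac{|\xi|^2}{\eta^2}\Big)\sum_R\chi_R(u)\,T_R[\xi^{(1)},\dots,\xi^{(j)}].
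$$

Here $\xi^{(1)},\dots,\xi^{(j)}$ are the blocks of length $D$ in $\xi$. The smooth function $\chi$ equals one on $[0,1]$ and vanishes beyond $4$. The function $\chi_R$ is a rescaled bump supported inside $R$, equal to one at distance at least $\eta/8$ from the boundary. Then $\mathcal E_ky$ interpolates $y$, and

$$
\|\mathcal E_ky\|_\beta\le C\rho^{-j}\eta^{j-\beta}\max_R\|T_R\|.
$$

We have $\eta^{j-\beta}\asymp J^{s_j}$ and $s\le C\max\{1,n/(Jd^{j-1})\}$. By (B.2), it suffices to prove that $\max_R\|T_R\|\le\ell^C\sqrt s$ with probability at least $1-1/N$.

Call a unit vector *flat* if its nonzero entries have equal absolute value. A unit vector with ordered absolute entries $z_1\ge\dots\ge z_D\ge z_{D+1}=0$ is a nonnegative combination of flat vectors, with total weight

$$
\sum_i(z_i-z_{i+1})\sqrt i\le\sum_iz_i/\sqrt i\le(1+\log D)^{1/2}.
$$

So it is enough to bound $T_R$ on flat vectors.

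Let $v_1,\dots,v_j$ be flat, with largest support size $i$. Summing first over that support shows that $T_R[v_1,\dots,v_j]$ is a sum of independent signs whose squared coefficients total at most $s/i$. By Hoeffding's inequality, it exceeds $(C_2s\ell)^{1/2}$ in absolute value with probability at most $2e^{-C_2i\ell/2}$. There are at most $(2D+1)^{ji}$ such tuples and at most $CN$ cubes, and $D\le N$. For large $C_2$, a union bound over the tuples, $i$ and $R$ completes the proof. ∎

*Proof of Theorem 5.2.* For (i), apply Theorem 3.1(i) with $v=Y$. The first bound in (C.1) holds without (5.2), and $W_1,W_2\le C$ always. The leading average has mean $\tau\theta_0$ and variance $O(1/N)$. Dividing by $\hat\tau$ gives the claim.

For (ii), let $Y$ have conditional density $\{1+yf(x)\}/2$ on $[-1,1]$, so that $\theta_0=E_Qf(X)/3$. The two models with $r_0=1$ and $f=\pm c/\sqrt N$ give the term $cN^{-1/2}$ by the usual two-point argument. For the other term, let $n$ attain the maximum in (5.1), and take the points of Lemma D.1.

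**The priors.** The weights for polynomial extrapolation from $1^2,\dots,\ell^2$ to zero are $\sigma_i=\prod_{j\le\ell,\,j\ne i}j^2/(j^2-i^2)$. They satisfy

$$
|\sigma_i|=\frac{2(\ell!)^2}{(\ell-i)!\,(\ell+i)!}\le2,\qquad \sum_{i=1}^\ell\sigma_ii^{2t}=1\{t=0\}\quad(0\le t<\ell).
$$

Let $U$ be uniform on $\{1,\dots,\ell\}$, and put $\pi=U^2/(2\ell^2N)$. Given $U$, let $\lambda,\lambda'$ be uniform signs with correlation $\pm\sigma_U/(2U^2)$. The two choices of sign define the two priors, and

$$
E_\pm(\pi\lambda\lambda')=\pm\frac1{4\ell^3N},\qquad E_\pm(\pi^t\lambda\lambda')=0\quad(2\le t\le\ell).
\tag{D.1}
$$

Draw $n$ independent copies $(\pi_i,\lambda_i,\lambda'_i)$. Put $\varepsilon_k=\ell^{-C_3}b_k(n)$ for a large constant $C_3$, and specify the model as follows.

| Point | Mass under $P_X$ | $r_0$ | $f$ |
|---|---|---|---|
| $x_i$, $1\le i\le n$ | $\pi_i$ | $1+\varepsilon_1\lambda_i$ | $\varepsilon_2\lambda_i'$ |
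| $x_{n+i}$, $1\le i\le n$ | $N^{-1}-\pi_i$ | $1-\varepsilon_1\lambda_i\pi_i/(N^{-1}-\pi_i)$ | $0$ |
| $x_0$ | $1-n/N$ | $1$ | $0$ |

Each pair $\{x_i,x_{n+i}\}$ has mass $1/N$ under both $P_X$ and $Q_X=r_0P_X$.

Extend $r_0-1$ by $\mathcal E_1$ and $f$ by $\mathcal E_2$. Given the $\pi_i$, apply Lemma D.1 once to $f/\varepsilon_2$, and once to each of the two parts of $(r_0-1)/\varepsilon_1$ in the first two rows. For large $C_3$, with prior probability at least $1-3/N$,

$$
\|r_0-1\|_{\beta_1}\le L_1/4,\qquad\|f\|_{\beta_2}\le L_2/4.
$$

On the support, $|r_0-1|\le1/2$, $|f|\le1/2$ and $\operatorname{Var}(Y\mid X)\ge1/4$. So on this event the model belongs to $\mathcal P_N$.

**The mixtures are close.** Record for each observation the pair in which it falls, or that it falls at $x_0$. These labels have the same law in every model. Given the labels, the data from different pairs are independent under either prior.

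The likelihood of one observation in pair $i$ is affine in $(\pi_i,\pi_i\lambda_i,\pi_i\lambda_i')$. If the pair holds at most $\ell$ observations, its likelihood is a polynomial of degree at most $\ell$ in these variables. A monomial can have different means under the two priors only if it is odd in both signs. It then equals $\pi_i^t\lambda_i\lambda'_i$ with $2\le t\le\ell$, and both means vanish by (D.1).

The total variation distance between the mixtures is thus at most the probability that some pair holds more than $\ell$ observations. This is at most $N/(\ell+1)!\to0$.

**The parameters are separated.** We have $\theta_0=\frac13\varepsilon_2\sum_i\pi_i(1+\varepsilon_1\lambda_i)\lambda_i'$. Its prior variance is at most $n/N^2\le1/N$. By (D.1), its prior mean is $\pm\mu$, where

$$
\mu=\frac{n\varepsilon_1\varepsilon_2}{12\ell^3N}\ge\ell^{-C}\Delta_N.
$$

If $\mu<20/\sqrt N$, the two-point bound already proves (ii). Otherwise, Chebyshev's inequality gives $\pm\theta_0\ge\mu/2$ with prior probability at least $0.99$. The events $\tilde\theta\le0$ under the plus mixture and $\tilde\theta>0$ under the minus mixture have probabilities summing to at least $1-o(1)$. Hence, under some model in $\mathcal P_N$, the error is at least $\mu/2$ with probability at least $0.49-o(1)$. This proves (ii).

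For (iii), only the interpolation changes. Let the columns of a $d\times d_0$ matrix $F$ be the normalized indicators of $d_0$ disjoint sets of coordinates, each of size of order $d$. Take $\mathcal M=F[0,1]^{d_0}$, and compose the bumps of Case 1 with $u=F^\top x$. Their radius is $\eta\asymp n^{-1/d_0}$.

For $|y_i|\le1$, each partial derivative of order $j$ of the interpolant is at most $C(\eta\sqrt d)^{-j}$. Those of order $\lfloor\beta_k\rfloor$ have Hölder constant at most $Cd^{-\lfloor\beta_k\rfloor/2}\eta^{-\beta_k}$. The interpolant thus lies in a coordinatewise ball of radius

$$
C\max\big(1,\ d^{-\lfloor\beta_k\rfloor/2}\eta^{-\beta_k}\big)\le C/b_k(n).
$$

With the amplitudes $\varepsilon_k$, both $r_0$ and $m_0$ lie in the coordinatewise balls of radius $B$. The rest of the proof is unchanged. ∎

## E Proof of Corollary 5.1

By (4.2), $a_\beta(N^x)=N^{-\phi_\beta(x)+o(1)}$ uniformly for $x\in[0,1]$. Hence $\Delta_N=N^{-\nu+o(1)}$, and the two criteria follow from Theorems 5.1 and 5.2.

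If $\rho=0$, then $\nu=\min\{1,(\beta_1+\beta_2)/d_0\}$, and all claims are immediate. So let $\gamma<\infty$. We use that $\gamma j+s_jx$ is a convex combination of $\gamma\beta$ and $x\beta/d_0$, and therefore never lowers the minimum defining $\phi_\beta$.

For (a), the terms with $j\ge2$ equal $\gamma j$. The term with $j=1$ is either redundant or equal to $\gamma+x/2$. Any choice of terms that includes the latter makes $1-x+\phi_{\beta_1}+\phi_{\beta_2}$ at least $1/2+\gamma$. Without it, that expression is concave in $x$. It equals $1$ at $x=0$ and the number in (a) at $x=1$.

For (b) with $\kappa=0$, we have $\phi_\beta(x)=\beta\min(x/d_0,\gamma)$, and the same concavity argument applies. If $\max(\beta_1,\beta_2)\le2$, the numbers for $\kappa=0$ and $\kappa=1$ coincide. The claim follows because $\nu$ is monotone in $\kappa$.

For (c), minimize $1-x+2\phi_\beta(x)$ term by term. The first two terms give $\min(1,2\beta/d_0)$ and $2\gamma\beta$. The $j$th term is minimized at $x=1$ if $s_j\le1/2$, and at $x=\min\{1,(j-1)\kappa\}$ otherwise. In both cases its minimum is $2\gamma j+2\bar s_j\{1-(j-1)\kappa\}_+$. ∎
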